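\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gJ}{\nabla_{\theta}J}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\title{Unified Policy Gradient: sharp bias bounds and minimax optimality for combining a critic with a model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy gradient (PG) can be computed by rolling a model forward for $n$ steps and closing the rollout with a learned critic. Guan \emph{et al.} bounded the bias of this unified PG by a quantity that grows like $n(\gamma c_m n)^n$, where $c_m$ is the model error. Bounds for related estimators grow polynomially or exponentially in $n$ and require accurate derivatives. This paper determines the worst-case bias for every horizon, every level of Gaussian transition noise and every growth rate of the model's sensitivity. The answer is exact for deterministic systems and within a factor $5/3$ for noisy ones. Under the hypotheses of Guan \emph{et al.}, the bound is linear in the errors and uniform in $n$. We also prove that the best horizon is minimax optimal among all ways of combining the model and the critic, exactly without noise and within a factor $10/3$ with noise. For noisy systems with bounded sensitivity and known input gain, the optimal bias is governed by the geometric mean of the model's prediction error and the critic's value error. It can be polynomially smaller than the bias of both the data-driven and the model-driven PG.
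\end{abstract}

\section{Introduction}
Policy gradient (PG) methods for continuous control need the derivative of the return with respect to the action. Data-driven methods read it from a learned Q-value function, the critic. Model-driven methods obtain it by backpropagation through time (BPTT) along a model rollout. Both sources are inexact, and many algorithms combine them by ending an $n$-step rollout with the critic. We ask how large the resulting bias is, and whether any other combination can do better.

Data-driven methods rest on the deterministic PG theorem of Silver \emph{et al.} (2014) \cite{silver}. D'Oro and Ja\'skowski (2020) showed that their error is controlled by the error in the critic's action derivative, which value regression does not target \cite{mage}. Debes and Tuytelaars (2026) extended this bound to return distributions \cite{debes}.

Model-driven methods were joined with a critic by Heess \emph{et al.} (2015) \cite{heess}, and Feinberg \emph{et al.} (2018) bounded the value error of a truncated rollout \cite{feinberg}. For gradients, Clavera \emph{et al.} (2020) gave a bound that is linear in the derivative errors of the model and the critic, with coefficients built from $n$th powers of Lipschitz constants \cite{clavera}. Zhang \emph{et al.} (2023) proved a bias bound in which the model's derivative error is multiplied by $n^2\tilde L^n(1-\gamma^n)/(1-\gamma)$, with $\tilde L\ge1$ \cite[Prop.~5.6]{zhang}. These two papers use stochastic policies and differentiate every action in the rollout.

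Guan \emph{et al.} (2021) introduced the unified PG $\gJ_n$, which differentiates the first action only, as the basis of their mixed policy gradient (MPG) \cite{guan}. For deterministic systems and $n\ge1$, their Theorem 2 states
\begin{equation}\label{eq.old}
\Vert\gJ_n-\gJ\Vert\le o\big(n(\gamma c_mn)^n+\gamma^n(B_{qs}+\E\Vert\epsilon\Vert)\big).
\end{equation}
Here $c_m$ measures the state prediction error, $B_{qs}$ is the critic's gradient error, $\epsilon$ is noise in the data, and $o(\cdot)$ hides regularity constants.

These gradient bounds come without matching lower bounds. They leave open whether the growth in $n$ is real, and whether a model and a critic together can be worth more than the better of the two. Our contributions are as follows.

1) We prove an explicit bias bound for every horizon (Theorem \ref{thm.upper}) and a matching lower bound (Theorem \ref{thm.tight}). Under the hypotheses of \cite{guan}, the superexponential term of \eqref{eq.old} is replaced by one that is bounded in $n$. With Gaussian transition noise, the bias is bounded in $n$ however unstable the model is. The latter conclusion extends to BPTT through all actions.

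2) We determine the minimax error over all estimators built from the model and the critic (Theorem \ref{thm.minimax}). The unified PG with the best horizon attains it, up to a universal constant that equals one for deterministic systems.

3) We identify when combining helps. For deterministic systems with geometric sensitivity, the best horizon is $0$, $1$ or $\infty$. For noisy systems with bounded sensitivity, an intermediate horizon gives the geometric mean of the two errors, and this rate is optimal (Theorem \ref{thm.mean}).

The upper bound uses two known tools. One is the telescoping identity for model error \cite{luo}, which \cite{guan} applies only to the data noise. The other is a discrete form of the Bismut--Elworthy--Li formula \cite{bismut,elworthy}. The closest analytic result is that of Cheng \emph{et al.} (2018), who used Bismut's formula to bound $\nabla u$ in terms of $u$ and $Lu$ for an elliptic operator $L$ \cite{cheng}. That noise can smooth a chaotic objective is also familiar in reinforcement learning \cite{parmas}. To our knowledge, the sharp bias bounds and the minimax theorems are new.

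\section{Notations and Preliminaries}
\subsection{Notations}
\begin{enumerate}
\item $s,a,r(s,a)$: Euclidean state, Euclidean action, known reward
\item $p(s,a),f(s,a)$: true dynamics, model
\item $\gamma\in(0,1)$, $\sigma\ge0$: discount factor, transition noise level
\item $\xi,\xi_1,\xi_2,\dots$: independent standard Gaussian vectors
\item $\pi_\theta$, $\bar h(s)=h(s,\pi_\theta(s))$: policy, closed-loop form of $h$
\item $q$, $v=\bar q$, $Q_\omega$: true Q-value, true state value, critic
\item $v_\sigma(s)=\E\,v(s+\sigma\xi)$: smoothed state value
\item $d^0,\rho$: initial distribution, discounted visitation distribution normalized to mass one
\item $\Pi$, $B_{\nabla\theta}$: bounds on $\E_{s\sim\rho}\Vert\nabla_\theta\pi_\theta\Vert$ and $\sup_s\Vert\nabla_\theta\pi_\theta\Vert$
\end{enumerate}
Norms are Euclidean or operator norms. Action derivatives are evaluated at $a=\pi_\theta(s)$, and $x/0=\infty$.

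\subsection{Preliminaries}
The environment moves to $p(s,a)+\sigma\xi$. A model rollout starts from $(\hat s_0,\hat a_0)=(s,a)$ and continues by
\[
\hat s_k=f(\hat s_{k-1},\hat a_{k-1})+\sigma\xi_k,\qquad \hat a_k=\pi_\theta(\hat s_k),\qquad k\ge1.
\]
The setting of \eqref{eq.old} is $\sigma=0$. To include time-varying systems, the state may also carry an integer counter that increases by one at each step. Noise and derivatives refer only to the continuous part of the state.

We assume throughout that the series defining $q$ converges absolutely. For $h\in\{p,f,r,q,Q_\omega\}$, we assume that $\bar h$ (for each counter value) and $h(s,\cdot)$ (for each $s$) are continuously differentiable with bounded derivatives. The sizes of these bounds matter only where stated.

The $n$-step value and the two gradients are
\begin{align*}
Q_n(s,a)&=\E\Big\{\sum_{k=0}^{n-1}\gamma^kr(\hat s_k,\hat a_k)+\gamma^nQ_\omega(\hat s_n,\hat a_n)\Big\},\\
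\gJ&=\E_{s\sim\rho}\{\nabla_\theta\pi_\theta\nabla_aq\},\\
\gJ_n&=\E_{s\sim\rho}\{\nabla_\theta\pi_\theta\nabla_aQ_n\}.
\end{align*}
Thus $\gJ$ is the deterministic PG, up to the normalization of $\rho$, and $\gJ_n$ is the unified PG of \cite{guan}. Horizon $0$ is the data-driven PG, and the limit $n\to\infty$ corresponds to the model-driven PG.

\section{Bias of the Unified Policy Gradient}
We first describe the errors of the model and the critic. We then bound the bias, and finally show that neither the bound nor the estimator can be improved by more than a constant.

\subsection{Model and critic errors}
Let $D_k=\partial\hat s_k/\partial a$ be the Jacobian of the $k$th model state with respect to the first action.

\begin{condition}\label{cond.sens}
There are numbers $b_k>0$ such that $\E\Vert D_ku\Vert^2\le b_k^2$ for all $k\ge1$, all starting states and all unit vectors $u$.
\end{condition}
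The sequence $(b_k)$ may decay, stay bounded or explode. It defines the lengths
\begin{equation}\label{eq.length}
\ell_0=0,\qquad \ell_k=\sigma\Big(\sum_{j=1}^kb_j^{-2}\Big)^{1/2},
\end{equation}
which express the noise of $k$ steps in units of the first action.

We measure the model by its effect on the true value, as in value-aware model learning \cite{farahmand}. Define
\begin{align}
\Delta(s,a)&=r(s,a)+\gamma v_\sigma(f(s,a))-q(s,a)\label{eq.delta}\\
&=\gamma\{v_\sigma(f(s,a))-v_\sigma(p(s,a))\},\nonumber\\
\Err(s,a)&=Q_\omega(s,a)-q(s,a).\nonumber
\end{align}

\begin{condition}\label{cond.model}
$|\Delta|\le m_0$, $\Vert\nabla_a\Delta\Vert\le m_a$ and $\Vert\nabla_s\bar\Delta\Vert\le m_s$.
\end{condition}
\begin{condition}\label{cond.critic}
$|\Err|\le e_0$, $\Vert\nabla_a\Err\Vert\le e_a$ and $\Vert\nabla_s\bar\Err\Vert\le e_s$.
\end{condition}
In the upper bounds, any of these six levels may be infinite, in which case nothing is assumed about that error. The model levels follow from the usual prediction errors.

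\begin{lemma}\label{lem.convert}
Let $\delta=p-f$ satisfy $\Vert\delta\Vert\le c_m$, $\Vert\nabla_a\delta\Vert\le B_{\nabla\delta a}$ and $\Vert\nabla_s\bar\delta\Vert\le B_{\nabla\delta s}$. Let $\Vert\nabla_af\Vert\le B_{\nabla fa}$ and $\Vert\nabla_s\bar f\Vert\le B$. If $v$ is $G$-Lipschitz and $\nabla v_\sigma$ is $L$-Lipschitz, then Condition \ref{cond.model} holds with
\begin{equation}\label{eq.convert}
\begin{aligned}
m_0&=\gamma Gc_m,\\
m_a&=\gamma(GB_{\nabla\delta a}+LB_{\nabla fa}c_m),\\
m_s&=\gamma(GB_{\nabla\delta s}+LBc_m).
\end{aligned}
\end{equation}
Each line needs only the bounds that appear in it. If $\sigma>0$, one may take $L=G/\sigma$.
\end{lemma}
\begin{proof}
See Appendix \ref{app.lemmas}.
\end{proof}

\subsection{Upper bound}
The proof of \eqref{eq.old} compares products of Jacobians along two trajectories that drift apart. The following identity, in the form of \cite{luo}, involves the model trajectory alone.

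\begin{lemma}\label{lem.tele}
For every $n\ge0$ and every $(s,a)$,
\[
(Q_n-q)(s,a)=\sum_{k=0}^{n-1}\gamma^k\E\Delta(\hat s_k,\hat a_k)+\gamma^n\E\,\Err(\hat s_n,\hat a_n).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app.lemmas}.
\end{proof}

Each term can be differentiated along the path, or the derivative can be moved onto the noise. We use whichever bound is smaller.

\begin{lemma}\label{lem.smooth}
Assume Condition \ref{cond.sens}, and let $\phi$ be continuously differentiable with bounded gradient. For $k\ge1$,
\[
\Vert\nabla_a\E\phi(\hat s_k)\Vert\le\min\Big\{b_k\sqrt{\E\Vert\nabla\phi(\hat s_k)\Vert^2},\ \frac{\sqrt{\operatorname{Var}\phi(\hat s_k)}}{\ell_k}\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app.smooth}.
\end{proof}

Set $M_0=m_a$ and $C_0=e_a$. For $k\ge1$, set
\[
M_k=\min\Big\{b_km_s,\frac{m_0}{\ell_k}\Big\},\qquad C_k=\min\Big\{b_ke_s,\frac{e_0}{\ell_k}\Big\}.
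\]
The quantities that govern the bias are
\begin{equation}\label{eq.U}
U_n=\sum_{k=0}^{n-1}\gamma^kM_k+\gamma^nC_n,\qquad U_*=\inf_{n\ge0}U_n.
\end{equation}

\begin{theorem}\label{thm.upper}
Under Conditions \ref{cond.sens}--\ref{cond.critic}, for every $n\ge0$ we have $\Vert\nabla_aQ_n-\nabla_aq\Vert\le U_n$ at every state. Consequently,
\[
\Vert\gJ_n-\gJ\Vert\le\Pi\,U_n.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app.upper}.
\end{proof}

The bound has no hidden constants and no dependence on dimension. Since it holds at every state, it remains valid when $\rho$ is replaced by a replay distribution in both gradients. It also holds for an environment with an arbitrary transition law, if $\Delta$ is defined by the first line of \eqref{eq.delta}.

We now specialize to the hypotheses of \eqref{eq.old}. They include those of Lemma \ref{lem.convert}, where $G$ and $L$ are called $B_{\nabla qs}$ and $L_{\nabla q}$ in \cite{guan}. As used there, they also bound the Jacobians of all iterates of $\bar f$ by a constant $B\ge1$, and those of $\bar p$ by $B_{\nabla ps}$. The critic satisfies $\Vert\nabla\bar Q_\omega-\nabla v^\epsilon\Vert\le B_{qs}$. Here $v^\epsilon$ is the state value when each next state is perturbed by $\epsilon$, and its gradient is $L_{\nabla q^\epsilon}$-Lipschitz. Lemma 1 of \cite{guan}, with the constant from its proof, gives
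\begin{equation}\label{eq.datanoise}
\Vert\nabla v^\epsilon-\nabla v\Vert\le K\,\E\Vert\epsilon\Vert,\qquad K=\frac{\gamma L_{\nabla q^\epsilon}B_{\nabla ps}}{1-\gamma}.
\end{equation}

\begin{corollary}\label{cor.source}
Under these hypotheses, with $\sigma=0$ and $m_a,m_s$ from \eqref{eq.convert}, every $n\ge1$ satisfies
\begin{multline*}
\Vert\gJ_n-\gJ\Vert\le B_{\nabla\theta}\Big\{m_a+BB_{\nabla fa}\frac{\gamma-\gamma^n}{1-\gamma}\,m_s\\
+BB_{\nabla fa}\,\gamma^n\big(B_{qs}+K\E\Vert\epsilon\Vert\big)\Big\}.
\end{multline*}
\end{corollary}
\begin{proof}
See Appendix \ref{app.upper}.
\end{proof}

The model's contribution therefore saturates as $n$ grows. Only the one-step prediction error is used, so the assumption in \cite{guan} that multi-step errors grow linearly is unnecessary. Section \ref{sec.examples} shows that the dependence on the model errors is sharp.

With noise, no stability assumption is needed either. Since $\ell_k\ge\sigma/b_1$, every sequence $(b_k)$ gives
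\begin{equation}\label{eq.chaos}
U_n\le m_a+\frac{b_1}{\sigma}\Big(\frac{\gamma m_0}{1-\gamma}+\gamma^ne_0\Big),\qquad n\ge1.
\end{equation}
This carries over to the type of estimator used in \cite{clavera,zhang}, here with a deterministic policy. Let $\hat g_n$ be the mean over $s\sim d^0$ of the derivative of $Q_n(s,\pi_\theta(s))$ with respect to $\theta$, taken through all $n+1$ actions. Let $g_n$ be the same quantity with $f$ replaced by $p$ and the critic fixed at $q$.

\begin{corollary}\label{cor.bptt}
Assume Conditions \ref{cond.sens}--\ref{cond.critic}, $\sigma>0$ and $\Vert p-f\Vert\le c_m$. Let $p,f,r,q,Q_\omega$ and $(\theta,s)\mapsto\pi_\theta(s)$ have bounded continuous derivatives jointly in their arguments. With $\Gamma(s)=\nabla_\theta\pi_\theta\nabla_aq$,
\[
\Vert\hat g_n-g_n\Vert\le\sum_{i=0}^n\gamma^i\Big(B_{\nabla\theta}U_{n-i}+\frac{c_m\sqrt i}{\sigma}\sup\Vert\Gamma\Vert\Big).
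\]
If $m_0,m_a,e_0,e_a$ are finite, this is bounded uniformly in $n$.
\end{corollary}
\begin{proof}
See Appendix \ref{app.upper}.
\end{proof}

\subsection{Lower bounds}
Fix $\gamma$, $\sigma$, $\Pi>0$, any sequence $(b_k)$ and six positive finite error levels. Let $\mathcal P$ be the class of all problems $(p,f,r,\pi_\theta,Q_\omega,d^0)$ that satisfy Conditions \ref{cond.sens}--\ref{cond.critic} and $\E_\rho\Vert\nabla_\theta\pi_\theta\Vert\le\Pi$. The hard problems below have a counter, two continuous state coordinates, and scalar $a$ and $\theta$.

\begin{theorem}\label{thm.tight}
For every integer $H\ge0$ there is one problem in $\mathcal P$ on which
\[
\gJ_n-\gJ\ge0.6\,\Pi\,U_n\qquad\text{for all }0\le n\le H.
\]
If $\sigma=0$, the left side equals $\Pi\,U_n$ for all these $n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app.tight}.
\end{proof}

Theorem \ref{thm.tight} concerns only the unified PG. One might hope to do better by smoothing the critic, choosing a horizon for each state, or using the disagreement between critic and model to correct both. To cover all such rules, call any possibly randomized function of $(f,r,\pi_\theta,Q_\omega,\rho)$ an \emph{estimator}. It may use the constants of the class and unlimited computation, but has no further access to the environment.

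\begin{theorem}\label{thm.minimax}
The minimax error over all estimators $\hat g$ satisfies
\[
0.3\,\Pi\,U_*\le\inf_{\hat g}\sup_{\mathcal P}\E\Vert\hat g-\gJ\Vert\le\Pi\,U_*.
\]
If $\sigma=0$, it equals $\Pi\,U_*$.
\end{theorem}
\begin{proof}
See Appendix \ref{app.minimax}.
\end{proof}

The proof builds two environments that share the model, the critic and $\rho$, but have opposite gradients. They use the full permitted model error at the earliest steps, where the critic is left with the least to conceal. The errors stop once the accumulated effect is of order $U_*$. The inequalities $U_n\ge U_*$ then ensure that a single critic is accurate for both environments at every step.

\section{Choice of horizon and weights}
\subsection{Weighted averages}
MPG is implemented as a convex combination of $\gJ_0$ and $\gJ_H$. Consider, more generally, $\sum_{n\le H}w_n\gJ_n$ with $w_n\ge0$ and $\sum_nw_n=1$. By Theorems \ref{thm.upper} and \ref{thm.tight}, its worst-case bias lies between $0.6\,\Pi\sum_nw_nU_n$ and $\Pi\sum_nw_nU_n$. The lower bound holds on one problem for all weights at once. Weights therefore cannot compensate for a poor set of horizons.

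\subsection{Deterministic dynamics}
Let $\sigma=0$ and $b_k=b\Lambda^{k-1}$. The hypotheses of \cite{guan} correspond to $\Lambda=1$. For $n\ge1$,
\[
U_{n+1}-U_n=\gamma^nb_n\{m_s-(1-\gamma\Lambda)e_s\},
\]
whose sign does not depend on $n$. By Theorem \ref{thm.minimax}, the exact minimax error is
\[
\Pi\min\Big\{e_a,\ m_a+\gamma be_s,\ m_a+\frac{\gamma bm_s}{1-\gamma\Lambda}\Big\},
\]
with the last entry omitted when $\gamma\Lambda\ge1$. In the worst case, nothing improves on the best of the horizons $0$, $1$ and $\infty$.

\subsection{Noisy dynamics}
Noise changes this conclusion. We state the result directly in terms of prediction and value errors. Let $\sigma>0$, and let $\mathcal P_0$ be the class of problems without a counter in which
\begin{gather*}
\Vert p-f\Vert\le c_m,\qquad|Q_\omega-q|\le e_0,\\
\nabla_ap=\nabla_af,\qquad\Vert\nabla_\theta\pi_\theta\Vert\le1,
\end{gather*}
$v$ is $G$-Lipschitz, and Condition \ref{cond.sens} holds with $b_k=b$. The input gain is thus known. No accuracy is required of the model's state Jacobian or of any derivative of the critic.

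\begin{theorem}\label{thm.mean}
Let $e_0\ge Gc_m>0$ and $T=1/(1-\gamma)$. Put $N=\min\{e_0/(Gc_m),T\}$ and
\[
R=\frac{bGc_m\sqrt N}{\sigma}=\frac b\sigma\min\big\{\sqrt{Gc_m\,e_0},\ Gc_m\sqrt T\big\}.
\]
\begin{enumerate}
\item For $n=\lceil e_0/(Gc_m)\rceil$, every problem in $\mathcal P_0$ satisfies $\Vert\gJ_n-\gJ\Vert\le4R$.
\item If $2c_m\sqrt N\le\sigma$, every estimator has worst-case error at least $\gamma^2R/16$ on $\mathcal P_0$.
\item If $2c_m\sqrt T\le\sigma$, every estimator that ignores the critic has worst-case error at least $\gamma^2bGc_m\sqrt T/(16\sigma)$.
\item The worst-case bias of $\gJ_0$ is infinite. For $n\ge1$, that of $\gJ_n$ is at least $0.3\,\gamma^nbe_0/(\sigma\sqrt n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app.mean}.
\end{proof}

A rollout of $n$ steps reduces the effect of the critic's error by a factor $\sqrt n$, while the model's error accumulates only like $\sqrt n$. Balancing the two gives the geometric mean. An inexact input gain adds at most $GB_{\nabla\delta a}$ to the bound in part 1, by Lemma \ref{lem.convert}.

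For example, let $\gamma\ge1/2$, $e_0=Gc_m\sqrt T$ and $2c_m\sqrt T\le\sigma$, and measure errors in units of $bGc_m/\sigma$. The horizon $\lceil\sqrt T\rceil$ has bias at most $4T^{1/4}$. The horizons $0$ and $1$, and all purely model-driven estimators, have worst-case error of order at least $T^{1/2}$.

\section{Examples}\label{sec.examples}
We compare Corollary \ref{cor.source} with \eqref{eq.old} on two scalar time-invariant systems that satisfy the hypotheses of \cite{guan}. In both, $\sigma=0$, $\epsilon=0$, $\pi_\theta(s)=\theta$ with $\theta=0$, and the true state starts and stays at $0$. The constants $B$, $B_{\nabla fa}$, $B_{\nabla\theta}$ and $G$ all equal one.

\subsection{Prediction error}
Let $p=s+a$, $f=s+a+c_m$, $r=-(1-\gamma)\cos s$ and $Q_\omega=q$. Then $v=-\cos s$, so $L=1$, and the model's Jacobians are exact. Lemma \ref{lem.tele} gives
\begin{align*}
\gJ_n-\gJ&=\sum_{k=0}^{n-1}\gamma^{k+1}\{\sin((k+1)c_m)-\sin(kc_m)\}\\
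&=\gamma\frac{1-\gamma^n}{1-\gamma}\,c_m+O(c_m^3).
\end{align*}
The leading term is exactly the bound of Corollary \ref{cor.source}. In particular, for fixed $n\ge2$ the bias is not $O(c_m^n)$ as $c_m\to0$. Thus \eqref{eq.old} can hold only as a growth estimate in $n$, with a constant that depends on $c_m$.

\subsection{Derivative error}
For $\delta_s,\delta_a\in[0,1]$ and $\eta>0$, let $f=s+a$ and
\[
p=s+a-\eta\delta_s\tanh(s/\eta)-\eta\delta_a\tanh(a/\eta).
\]
Let $r=s-\gamma p(s,a)$ and $Q_\omega=(1+B_{qs})s$. The return telescopes to $q=s$, so $L=0$. For $n\ge1$, Lemma \ref{lem.tele} gives
\[
\gJ_n-\gJ=\gamma\delta_a+\frac{\gamma-\gamma^n}{1-\gamma}\gamma\delta_s+\gamma^nB_{qs},
\]
which is equality in Corollary \ref{cor.source}. Since $c_m\le2\eta$ can be arbitrarily small, the Jacobian errors absorbed into $o(\cdot)$ in \eqref{eq.old} cannot be dropped.

\section{Conclusion}
We determined the worst-case bias of the unified PG and showed that its best horizon is minimax optimal for combining a model with a critic. Both results are exact for deterministic systems and hold up to universal constants under Gaussian noise. Under the original hypotheses of MPG, the bias is bounded uniformly in the horizon. With noise and bounded sensitivity, an intermediate horizon can be polynomially better than either extreme. These results concern bias only, and the variance of a sampled BPTT gradient may still grow exponentially \cite{parmas,zhang}. The general lower bounds use time-varying systems, whereas Theorem \ref{thm.mean} and the examples are time-invariant.

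\appendices
\section{Proofs}
\subsection{Proofs of Lemmas \ref{lem.convert} and \ref{lem.tele}}\label{app.lemmas}
The function $v_\sigma$ is $G$-Lipschitz, which gives $m_0$. Let $\partial$ denote the Jacobian in the action, or the closed-loop Jacobian in the state. Then
\[
\frac{\partial\Delta}{\gamma}=\{\nabla v_\sigma(f)-\nabla v_\sigma(p)\}^\top\partial f-\nabla v_\sigma(p)^\top\partial\delta .
\]
The norm of the right side is at most $Lc_m\Vert\partial f\Vert+G\Vert\partial\delta\Vert$, which gives $m_a$ and $m_s$. If $\sigma>0$, differentiating the Gaussian density shows that, for unit vectors $u,u'$,
\[
u^\top\nabla^2v_\sigma(s)u'=\sigma^{-1}\E\{(u^\top\nabla v(s+\sigma\xi))(\xi^\top u')\}\le G/\sigma .
\]
This proves Lemma \ref{lem.convert}.

For Lemma \ref{lem.tele}, all expectations are finite because the closed-loop functions are Lipschitz and the noise is Gaussian. By \eqref{eq.delta},
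\[
\E\Delta(\hat s_k,\hat a_k)=\E\{r(\hat s_k,\hat a_k)+\gamma q(\hat s_{k+1},\hat a_{k+1})-q(\hat s_k,\hat a_k)\}.
\]
Multiply by $\gamma^k$ and sum over $k<n$. The terms in $q$ telescope to $\gamma^n\E q(\hat s_n,\hat a_n)-q(s,a)$. Adding $\gamma^n\E\,\Err(\hat s_n,\hat a_n)$ gives $Q_n-q$.

\subsection{Proof of Lemma \ref{lem.smooth}}\label{app.smooth}
Fix a unit vector $u$. Bounded derivatives justify differentiating under the expectation, so
\[
\kappa:=u^\top\nabla_a\E\phi(\hat s_k)=\E\{\nabla\phi(\hat s_k)^\top D_ku\}.
\]
The Cauchy--Schwarz inequality gives the first bound.

For the second, let $\sigma>0$ and $1\le j\le k$, and write $T_j=\partial\hat s_k/\partial\hat s_j$. The chain rule gives $D_k=T_jD_j$ and $\partial\hat s_k/\partial\xi_j=\sigma T_j$. The matrix $D_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Gaussian integration by parts in $\xi_j$, with the other noises fixed, therefore gives
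\[
\sigma\kappa=\E\{(\nabla_{\xi_j}\phi(\hat s_k))^\top D_ju\}=\E\{\phi(\hat s_k)\,\xi_j^\top D_ju\}.
\]
Put $t=\sum_{j\le k}b_j^{-2}$ and $Z=\sum_{j\le k}b_j^{-2}\xi_j^\top D_ju$. Then $\sigma t\kappa=\E\{\phi(\hat s_k)Z\}$. The summands of $Z$ are martingale differences, so $\E Z=0$ and
\[
\E Z^2=\sum_{j\le k}b_j^{-4}\,\E\Vert D_ju\Vert^2\le t.
\]
Hence $\sigma t|\kappa|\le(t\operatorname{Var}\phi(\hat s_k))^{1/2}$. Since $\ell_k=\sigma\sqrt t$, the second bound follows.

\subsection{Proofs of Theorem \ref{thm.upper} and its corollaries}\label{app.upper}
Differentiate Lemma \ref{lem.tele} in $a$. For $n=0$ the result has norm at most $e_a$. For $n\ge1$, the term $k=0$ contributes at most $m_a$. Lemma \ref{lem.smooth} with $\phi=\bar\Delta$ bounds each term $1\le k<n$ by $\gamma^kM_k$. With $\phi=\bar\Err$, it bounds the last term by $\gamma^nC_n$. This proves the bound at each state. Multiplying by $\Vert\nabla_\theta\pi_\theta\Vert$ and averaging over $\rho$ proves the theorem.

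For Corollary \ref{cor.source}, $D_k$ is the Jacobian of the $(k-1)$st iterate of $\bar f$ times the action Jacobian of $f$. We may therefore take $b_k=BB_{\nabla fa}$. By \eqref{eq.datanoise} we may take $e_s=B_{qs}+K\E\Vert\epsilon\Vert$. Substitute these values in \eqref{eq.U}, with $\Pi=B_{\nabla\theta}$.

For Corollary \ref{cor.bptt}, let $(s_i)$ and $(\hat s_i)$ be the true and model trajectories started from $d^0$. The chain rule and the Markov property give
\begin{align*}
\hat g_n&=\sum_{i=0}^n\gamma^i\,\E\{\nabla_\theta\pi_\theta(\hat s_i)\nabla_aQ_{n-i}(\hat s_i,\hat a_i)\},\\
g_n&=\sum_{i=0}^n\gamma^i\,\E\Gamma(s_i).
\end{align*}
By Theorem \ref{thm.upper}, the $i$th expectation in $\hat g_n$ is within $B_{\nabla\theta}U_{n-i}$ of $\E\Gamma(\hat s_i)$. The relative entropy between the two path laws up to step $i$ is at most $ic_m^2/(2\sigma^2)$, by the chain rule for relative entropy. Pinsker's inequality bounds their total variation distance by $c_m\sqrt i/(2\sigma)$. Thus
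\[
\Vert\E\Gamma(\hat s_i)-\E\Gamma(s_i)\Vert\le\frac{c_m\sqrt i}{\sigma}\sup\Vert\Gamma\Vert .
\]
Summing proves the bound, and \eqref{eq.chaos} gives uniformity in $n$.

\subsection{A common visitation distribution}
An estimator knows $\rho$, so our pairs of environments must share it. The following lemma arranges this.

\begin{lemma}\label{lem.rho}
Let $s=(\zeta,y)$ with $y\in\R$. Suppose two closed-loop transition kernels $P_\pm$ are given by
\[
\zeta'\sim\mathsf K(\cdot|\zeta),\qquad y'=y\pm\psi(\zeta)+\sigma\xi,
\]
where $\psi$ is bounded and the scalar noise $\xi$ is independent of $(s,\zeta')$. Fix a law $\mu_0$ for $\zeta$ and a number $\gamma'\in(\gamma,1)$. Then there are initial distributions $d^0_\pm$ under which both kernels have the same $\rho$. Its $\zeta$-marginal is $\mu=(1-\gamma')\sum_{k\ge0}(\gamma')^k\mu_0\mathsf K^k$.
\end{lemma}
\begin{proof}
Let $\rho$ be the product of $\mu$ and the law with density $\frac\kappa2\exp(-\kappa|y|)$. A shift by $t$ multiplies this density by at most $\exp(\kappa|t|)$. Also $\mu\mathsf K\le\mu/\gamma'$. Therefore, for small $\kappa>0$,
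\[
\rho P_\pm\le\frac{\E\exp(\kappa\sup|\psi|+\kappa\sigma|\xi|)}{\gamma'}\,\rho\le\frac\rho\gamma .
\]
So $d^0_\pm=(\rho-\gamma\rho P_\pm)/(1-\gamma)$ is a probability measure. The series $(1-\gamma)\sum_k\gamma^kd^0_\pm P_\pm^k$ telescopes to $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.tight}}\label{app.tight}
\emph{The model.} Let $s=(z,x,y)$, where $z\ge0$ is the counter and $x,y\in\R$. Fix $\gamma'\in(\gamma,1)$, and take $r=(1-\gamma)y$ and
\[
\pi_\theta(s)=\frac{\Pi\,\theta}{1-\gamma'}\mathbf 1_{\{z=0\}},
\]
evaluated at $\theta=0$. The continuous part of the model is
\[
f(s,a)=\begin{cases}(b_1a,\ y),&z=0,\\(b_{z+1}x/b_z,\ y),&z\ge1.\end{cases}
\]
From $z=0$ we have $D_k=(b_k,0)^\top$, and $\hat x_k/b_k$ is Gaussian with mean $a$ and variance $\ell_k^2$. From $z\ge1$ we have $D_k=0$. Hence Condition \ref{cond.sens} holds.

\emph{The error profile.} Put $\eta_k=\ell_k$ if $\ell_k>0$. Otherwise put $\eta_k=\eta$, a small positive number. Define
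\[
h(s,a)=\begin{cases}\eta_0\sin(a/\eta_0),&z=0,\\\eta_z\sin\big(x/(b_z\eta_z)\big),&z\ge1.\end{cases}
\]
Then $|h|\le\eta_z$ and $|\partial_ah|\le\mathbf 1_{\{z=0\}}$. The gradient of $\bar h$ vanishes for $z=0$ and has norm at most $1/b_z$ for $z\ge1$. For a rollout from $z=0$ and every $k\ge0$,
\begin{equation}\label{eq.chi}
\chi_k:=\partial_a\E h(\hat s_k,\hat a_k)\big|_{a=0}=\exp\Big(-\frac{\ell_k^2}{2\eta_k^2}\Big)>0.6.
\end{equation}
If $\sigma=0$, then $\chi_k=1$ for all $k$.

\emph{The environments.} For a finitely supported sequence $\alpha$ with $|\alpha_k|\le M_k$, let
\[
p_\alpha(s,a)=f(s,a)-\big(0,\ \alpha_zh(s,a)/\gamma\big).
\]
The pair $\zeta=(z,x)$ evolves exactly as in the model. Summing the discounted rewards gives $q=y-u_\alpha$, where
\begin{equation}\label{eq.u}
u_\alpha(s,a)=\sum_{j\ge0}\gamma^j\alpha_{z+j}\,\E h(\hat s_j,\hat a_j).
\end{equation}
This finite sum is smooth and does not depend on $y$, so $\Delta=\alpha_zh$.

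By the definition of $M_z$, we have $|\partial_a\Delta|\le m_a$ and $\Vert\nabla_s\bar\Delta\Vert\le m_s$. If $\ell_z>0$, then $|\Delta|\le M_z\ell_z\le m_0$. If $\ell_z=0$, then $|\Delta|\le m_0$ for small $\eta$, because $\alpha$ has finite support. Hence Condition \ref{cond.model} holds.

Choose initial distributions for $p_\alpha$ and $p_{-\alpha}$ by Lemma \ref{lem.rho}, with $\mu_0$ the point mass at $(0,0)$. They share $\rho$, and $\rho(z=0)=1-\gamma'$. Thus $\E_\rho|\nabla_\theta\pi_\theta|=\Pi$. The action derivatives computed below are the same at all states with $z=0$, so each PG is $\Pi$ times that derivative.

\emph{The critic.} Take $\alpha_k=M_k\mathbf 1_{\{k\le H\}}$ and $Q_\omega=q+C_zh\,\mathbf 1_{\{z\le H\}}$. The argument just given for $\Delta$ verifies Condition \ref{cond.critic} for small $\eta$. By Lemma \ref{lem.tele} and \eqref{eq.chi}, for $n\le H$,
\[
\gJ_n-\gJ=\Pi\Big(\sum_{k<n}\gamma^kM_k\chi_k+\gamma^nC_n\chi_n\Big).
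\]
Both claims follow.

\subsection{Proof of Theorem \ref{thm.minimax}}\label{app.minimax}
The upper bound follows from Theorem \ref{thm.upper}, since each $\gJ_n$ is an estimator. For the lower bound, we use the environments $p_{\pm\alpha}$ of Appendix \ref{app.tight} with the common critic $Q_\omega=y$. Its errors are $\Err=\pm u_\alpha$.

\emph{Choice of $\alpha$.} Let $S_k=\sum_{j<k}\gamma^jM_j$, so that $U_k=S_k+\gamma^kC_k$. Note that $U_*\ge\min\{m_a,e_a\}>0$. We also have $S_\infty\ge U_*$. Indeed,
\[
C_k\le M_k\max\{e_0/m_0,\ e_a/m_a,\ e_s/m_s\},
\]
so if $S_\infty<\infty$, then $\gamma^kC_k\to0$ and $U_k\to S_\infty$.

Let $\tau=U_*/2$ if $\sigma>0$. If $\sigma=0$, let $\tau\in(0,U_*)$ be arbitrary. Define
\[
\beta_k=\min\{S_{k+1},\tau\}-\min\{S_k,\tau\},\qquad\alpha_k=\gamma^{-k}\beta_k.
\]
Then $0\le\alpha_k\le M_k$. Since $\tau<S_\infty$, the support is finite and $\sum_k\beta_k=\tau$. Since $\tau\le U_z$,
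\begin{equation}\label{eq.tail}
\sum_{k\ge z}\beta_k=\max\{\tau-S_z,0\}\le\gamma^zC_z\qquad\text{for all }z\ge0.
\end{equation}

\emph{Derivative errors of the critic.} At $z=0$, the function $u_\alpha$ depends only on $a$. Each expectation in \eqref{eq.u} has derivative at most one in absolute value, so $|\partial_au_\alpha|\le\tau\le C_0=e_a$.

At $z\ge1$, the function $u_\alpha$ depends only on $x$. In a rollout from such a state, $\hat x_j/b_{z+j}$ equals $x/b_z$ plus noise that does not depend on $x$. By \eqref{eq.u} and \eqref{eq.tail},
\[
|\partial_xu_\alpha|\le\frac{\gamma^{-z}}{b_z}\sum_{k\ge z}\beta_k\le\frac{C_z}{b_z}\le e_s.
\]

\emph{Value error of the critic.} By \eqref{eq.u},
\[
|u_\alpha|\le\gamma^{-z}\sum_{k\ge z}\beta_k\eta_k.
\]
If $\sigma=0$, all $\eta_k$ equal $\eta$. The support is finite, so this is at most $e_0$ for small $\eta$.

If $\sigma>0$, consider $k\ge1$ with $\beta_k>0$. Then $S_k<\tau$, and therefore
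\[
\gamma^ke_0/\ell_k\ge\gamma^kC_k\ge U_*-S_k\ge\tau .
\]
Thus $\eta_k\le\gamma^ke_0/\tau$. Taking $\eta\le e_0/\tau$ makes this true for $k=0$ as well. It follows that
\[
|u_\alpha|\le\frac{e_0}{\tau}\sum_{k\ge z}\gamma^{k-z}\beta_k\le e_0.
\]
Hence both problems belong to $\mathcal P$.

\emph{The two gradients.} The problems share $(f,r,\pi_\theta,Q_\omega,\rho)$, so any estimator has the same distribution on both. By \eqref{eq.chi} and \eqref{eq.u}, their true gradients are $\mp\Pi\sum_k\beta_k\chi_k$. By the triangle inequality, the expected error on one of them is at least $\Pi\sum_k\beta_k\chi_k$. If $\sigma>0$, this is at least $0.6\,\Pi\tau=0.3\,\Pi U_*$. If $\sigma=0$, it equals $\Pi\tau$, and we let $\tau$ increase to $U_*$.

\subsection{Proof of Theorem \ref{thm.mean}}\label{app.mean}
Write $m=Gc_m$ and $t=e_0/m\ge1$, so that $N=\min\{t,T\}\ge1$.

\emph{Part 1.} Here $\ell_k=\sigma\sqrt k/b$ and $\Vert\nabla_af\Vert\le b$. Lemma \ref{lem.convert} with $L=G/\sigma$ lets us take $m_0=m$ and $m_a=bm/\sigma$. Thus
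\[
U_n\le\frac{bm}{\sigma}\Big(1+\sum_{k=1}^{n-1}\frac{\gamma^k}{\sqrt k}+\frac{\gamma^nt}{\sqrt n}\Big).
\]
Take $n=\lceil t\rceil\le2t$. Since $\sum_{k\le j}k^{-1/2}\le2\sqrt j-1$ for $j\ge1$, the first two terms in parentheses total at most $2\sqrt n\le3\sqrt t$. Since $\gamma\le\exp(-1/T)$, they also total at most
\[
1+\int_0^\infty\frac{\exp(-x/T)}{\sqrt x}\,dx=1+\sqrt{\pi T}\le3\sqrt T.
\]
The last term is at most $\sqrt t\exp(-t/T)\le\sqrt N$. Hence $U_n\le4R$, and Theorem \ref{thm.upper} applies with $\Pi=1$.

\emph{Part 2.} Let $s=(x,y)$, $\nu=\sqrt{2/N}/\sigma$ and $\lambda=\exp(-\sigma^2\nu^2/2)=\exp(-1/N)$. At $\theta=0$, take
\begin{gather*}
f=(x+ba,\ y),\qquad p_\pm=(x+ba,\ y\pm c_m\sin\nu x),\\
r=(1-\gamma)Gy/2,\qquad Q_\omega=Gy/2,\qquad\pi_\theta=\theta\cos\nu x.
\end{gather*}
Then $D_k=(b,0)^\top$, $\Vert p_\pm-f\Vert\le c_m$ and $\nabla_ap_\pm=\nabla_af$. Since $\E\sin(\nu(x+\sigma\xi))=\lambda\sin\nu x$, summing the rewards gives
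\begin{align*}
v_\pm&=\frac{Gy}2\pm A\sin\nu x,\qquad A=\frac{\gamma m}{2(1-\gamma\lambda)},\\
q_\pm&=\frac{Gy}2\pm\Big\{\frac{\gamma m}2\sin\nu x+\gamma\lambda A\sin(\nu(x+ba))\Big\}.
\end{align*}
Because $1\le N\le T$,
\[
\frac1{2N}\le1-\lambda\le1-\gamma\lambda\le(1-\gamma)+(1-\lambda)\le\frac2N,
\]
and so $\gamma mN/4\le A\le mN$. It follows that $|Q_\omega-q_\pm|\le A\le e_0$ and
\[
\Vert\nabla v_\pm\Vert^2\le\frac{G^2}4+A^2\nu^2\le G^2\Big(\frac14+\frac{2c_m^2N}{\sigma^2}\Big)\le G^2.
\]
Hence both problems belong to $\mathcal P_0$.

Apply Lemma \ref{lem.rho} with $\zeta=x$ and $\mu_0$ uniform on $[0,2\pi/\nu]$. The problems then share $\rho$, under which $\nu x$ is uniform modulo $2\pi$. Since $\E_\rho\cos^2\nu x=1/2$, their gradients are $\pm\gamma\lambda Ab\nu/2$. An estimator receives the same input on both, so on one of them its expected error is at least
\[
\frac{\gamma\lambda Ab\nu}{2}\ge\frac{\sqrt2\exp(-1)}{8}\,\gamma^2R\ge\frac{\gamma^2R}{16}.
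\]

\emph{Part 3.} Repeat the construction of part 2 with $N$ replaced by $T$, and give each problem its exact critic. Both belong to $\mathcal P_0$. An estimator that ignores the critic receives the same input on both, and the same calculation gives the stated bound.

\emph{Part 4.} For any $\nu>0$, take a scalar state $x$, with $p=f=x+ba$ and $r=0$. Let $\pi_\theta=\theta\cos\nu x$ at $\theta=0$, let $d^0$ be uniform on $[0,2\pi/\nu]$, and let $Q_\omega=e_0\sin(\nu(x+ba))$. This problem belongs to $\mathcal P_0$, and $\gJ=0$. For all $n\ge0$,
\[
\gJ_n=\tfrac12\gamma^ne_0b\nu\exp(-n\sigma^2\nu^2/2).
\]
For $n=0$, let $\nu\to\infty$. For $n\ge1$, take $\nu=1/(\sigma\sqrt n)$ and use $\exp(-1/2)/2>0.3$.

\end{document}
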